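\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\d{\mathrm d}\def\e{\mathrm e}\def\F{\mathcal F}
\def\la{\lambda}\def\La{\Lambda}\def\eps{\varepsilon}\def\les{\lesssim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\title{\bf Optimal Wasserstein asymptotics for empirical measures of diffusions with memory on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the empirical measure of a diffusion on a closed weighted Riemannian manifold can approach the reference measure, in quadratic Wasserstein distance, when an arbitrary non-anticipative drift of bounded mean energy per unit time is added. In dimensions two and three the optimal cost has order $T^{-2}(\log T)^2$ and $T^{-4/3}$, instead of $T^{-1}$, and we compute the optimal constants. In dimension four, where divergence-free vector fields leave the leading term unchanged, the best drift divides it by exactly two. These optima are attained by explicit self-repelling diffusions. In dimension five and higher, no such drift lowers even the leading constant.
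\end{abstract}

\section{Introduction and main results}

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, with distance $\rho$, and let $\mu=\e^V\vol$ be a probability measure, with $V\in C^\infty(M)$. The operator $\hat L:=\Delta+\nabla V\cdot\nabla$ is symmetric in $L^2(\mu)$. To a continuous process $X$ on $M$ we associate the empirical measures
$$\mu_T:=\frac1T\int_0^T\delta_{X_t}\,\d t,\qquad T>0,$$
and we compare them with $\mu$ in the Wasserstein distances $\W_p$ built on $\rho$.

If $Z$ is a $C^1$ vector field with $\dv_\mu Z=0$, the diffusion generated by $\hat L+Z$ preserves $\mu$. Write $\mu_T^Z$ for the empirical measure of its stationary version. By \cite[Theorem 1.1]{WWZ}, which extends \cite{WZ,W}, for every $p\in[1,\infty)$,
\begin{equation}\label{rates}
\E\big[\W_p^p(\mu_T^Z,\mu)\big]^{2/p}\asymp
\begin{cases}T^{-1}&\text{if }d\le3,\\ T^{-1}\log T&\text{if }d=4,\\ T^{-2/(d-2)}&\text{if }d\ge5.\end{cases}
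\end{equation}
For $d\le 3$ and $p=2$, a field $Z\neq0$ lowers the limiting constant \cite{W}. For $d=4$, Trevisan, Wang and Zhu \cite{TWZ} found that even this gain disappears:
\begin{equation}\label{twz}
\lim_{T\to\infty}\frac T{\log T}\E\big[\W_2^2(\mu_T^Z,\mu)\big]=\frac{\vol(M)}{8\pi^2}\qquad\text{for every }Z.
\end{equation}
This raises the question whether \eqref{twz} is a barrier for every drift of comparable size and, more generally, how much a drift can accelerate the convergence.

To include every possible use of the past, we call $X$ a \emph{controlled diffusion with drift $b$} if, on some filtered probability space, $X$ is continuous and adapted, $b_t\in T_{X_t}M$ is progressively measurable,
$$\mathcal H_T:=\E\int_0^T|b_t|^2\,\d t<\infty\qquad\text{for all }T,$$
and $f(X_t)-\int_0^t(\hat Lf+b_s\cdot\nabla f)(X_s)\,\d s$ is a martingale for all $f\in C^\infty(M)$. The initial law is arbitrary. For $\kappa>0$, let $\mathcal A_\kappa$ be the class of controlled diffusions with $\limsup_{T\to\infty}\mathcal H_T/T\le\kappa$. It contains the diffusion generated by $\hat L+Z$ when $\mu(|Z|^2)\le\kappa$. Define
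$$
\begin{array}{c|ccc}
d&2&3&4\\ \hline
R_d(T)&T^{-2}(\log T)^2&T^{-4/3}&T^{-1}\log T\rule{0pt}{16pt}\\[6pt]
\mathsf c_d(\kappa)&\dfrac1\kappa\Big(\dfrac{\vol(M)}{4\pi}\Big)^2&\dfrac{27}{4\kappa^{1/3}}\Big(\dfrac{\vol(M)}{12\pi}\Big)^{4/3}&\dfrac{\vol(M)}{16\pi^2}
\end{array}
$$

\begin{theorem}\label{T1}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] If $d\in\{2,3,4\}$, then
$$\min_{X\in\mathcal A_\kappa}\ \limsup_{T\to\infty}\frac{\E[\W_2^2(\mu_T,\mu)]}{R_d(T)}=\mathsf c_d(\kappa).$$
For $d=4$ the lower bound also holds for the $\liminf$, and the minimum is attained with $|b_t|$ bounded by a deterministic function that tends to zero.
\item[(ii)] If $d\ge5$, then for every $X\in\mathcal A_\kappa$ and every $Z$ as above,
$$\liminf_{T\to\infty}\frac{\E[\W_2^2(\mu_T,\mu)]}{\E[\W_2^2(\mu^Z_T,\mu)]}\ge1.$$
\end{enumerate}
\end{theorem}

Thus memory changes the rate below dimension four, halves the constant \eqref{twz} in dimension four, and gives nothing to leading order above it. The optimal constants in (i) see $(M,V)$ only through the volume. Part (ii) also shows that for $d\geq5$ the leading term is independent of $Z$. It does not require the existence of the rescaled limit, a question studied in \cite{MT}.

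In dimension four we obtain the whole trade-off between energy and cost. It determines the lower tail of the cost for the diffusion without drift.

\begin{theorem}\label{T2}
Let $d=4$. For $\beta\in(0,2)$, the minimum over controlled diffusions with $\mathcal H_T=O(T^\beta)$ of
$$\limsup_{T\to\infty}\frac T{\log T}\E[\W_2^2(\mu_T,\mu)]\qquad\text{equals}\qquad\Big(1-\frac\beta2\Big)\frac{\vol(M)}{8\pi^2},$$
and the same holds with $\liminf$. Moreover, for $\theta\in(0,1)$,
\begin{equation}\label{tail}
\P\Big(\W_2^2(\mu_T^0,\mu)\le\theta\,\frac{\vol(M)}{8\pi^2}\frac{\log T}T\Big)=\exp\big(-T^{2(1-\theta)+o(1)}\big).
\end{equation}
\end{theorem}

Here is a heuristic for the factor two. The logarithm in \eqref{twz} counts the dyadic scales $r\in[T^{-1/2},1]$. At scale $r$ the density of $\mu_T$ fluctuates by $1/(r\sqrt T)$, while a bounded drift can tilt it by $r$. So the scales $r\gg T^{-1/4}$ can be corrected, and they are half of the total.

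The idea that repulsion from the past improves sampling is not new. Bena\"im and Gauthier \cite{BG} proved that a self-repelling diffusion whose kernel involves finitely many eigenfunctions is exponentially ergodic jointly with the time integrals of these eigenfunctions; see \cite{Lo} for rates. On finite state spaces, history-dependent rules reduce the variance \cite{DHE} or improve the rate \cite{MR}. Closest in spirit to our construction is the online thinning of independent points in \cite{DFGR}, where a feedback on Haar coefficients lowers the discrepancy. We are not aware of earlier sharp Wasserstein bounds over all adapted drifts.

The proofs use the comparison of $\W_2$ with the $H^{-1}$ norm from \cite{AST,AG,TWZ}, which formally turns each eigenmode into a scalar linear-quadratic control problem. In Section \ref{S2} we prove the lower bounds for $d\le4$ by the classical completion of squares. An arbitrary drift may concentrate mass, so the comparison with $H^{-1}$ is not available there. We replace it by duality against a test function built from a thinned version of the driving noise. Section \ref{S3} constructs the optimal processes. Section \ref{S4} treats $d\geq5$ by a coupling, and Section \ref{S5} concludes.

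We end with notation and standard facts. Constants $c,C$, and those implicit in $\les$ and $\asymp$, never depend on time or spectral variables. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm, identify a function $f$ with the measure $f\mu$, and set $\hat P_t=\e^{t\hat L}$. Let $(\la_i)_{i\ge1}$ be the positive eigenvalues of $-\hat L$, with orthonormal eigenfunctions $\phi_i$. We put
$$k(-\hat L)\nu:=\sum_{i\ge1}k(\la_i)\nu(\phi_i)\phi_i,\qquad G:=(-\hat L)^{-1},\qquad\|\nu\|_{-1}^2:=\sum_{i\geq1}\frac{\nu(\phi_i)^2}{\la_i}.$$
Weyl's law and the on-diagonal heat kernel bound read
\begin{equation}\label{weyl}
\#\{i:\la_i\le\la\}=\frac{(1+o(1))\vol(M)\la^{d/2}}{(4\pi)^{d/2}\Gamma(1+d/2)},\qquad\sum_{\la_i\le\la}\phi_i(x)^2\les\la^{d/2}.
\end{equation}
If $k$ is supported in $[\La/2,2\La]$ and $|(\la\partial_\la)^nk|\le1$ for $n\le n_0(d)$, the kernel $K$ of $k(-\hat L)$ satisfies
\begin{equation}\label{ker}
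|\nabla_x^j\nabla_y^{l}K(x,y)|\le C_{j,l}\,\La^{(d+j+l)/2}\big(1+\sqrt\La\,\rho(x,y)\big)^{-d-1}.
\end{equation}
See \cite[Section 3]{CKP} for $j=l=0$; derivatives follow by factoring out $\hat P_{1/\La}$ on both sides. The letter $\La$ always denotes a power of two, and we fix $0\le\vartheta\in C_c^\infty(1/2,2)$ with $\sum_\La\vartheta(\la/\La)=1$. Gaussian heat kernel bounds give
\begin{equation}\label{heat}
\begin{gathered}
\|\nabla\hat P_tf\|_\infty\les t^{-1/2}\e^{-ct}\|f\|_\infty,\qquad\|\nabla^2\hat P_t\dv_\mu Y\|_\infty\les t^{-3/2}\|Y\|_\infty,\\
\W_2^2(\nu,\hat P_t\nu)\les t.
\end{gathered}
\end{equation}
For probability densities $u,u'$, the Benamou--Brenier formula along the linear interpolation gives (cf.\ \cite{AST,Pe})
\begin{equation}\label{BB}
\W_2(u,u')\le\frac{2\|u-u'\|_{-1}}{\sqrt{\inf u}+\sqrt{\inf u'}}.
\end{equation}
Finally, we use Girsanov's theorem in its entropic form \cite{Fo,Le}. Given $\F_s$, the law of a controlled diffusion on $[s,t]$ has relative entropy at most $\frac14\E[\int_s^t|b|^2\,|\,\F_s]$ with respect to the $\hat L$-diffusion started at $X_s$. Conversely, a law with relative entropy $H$ with respect to the stationary $\hat L$-diffusion on $[0,T]$ is that of a controlled diffusion with $\mathcal H_T\le4H$.

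\section{Lower bounds in dimensions two to four}\label{S2}

\begin{proposition}\label{low}
\emph{(a)} If $d\in\{2,3\}$ and $X\in\mathcal A_\kappa$, then
$$c_*:=\limsup_{T\to\infty}\E[\W_2^2(\mu_T,\mu)]/R_d(T)\ge\mathsf c_d(\kappa).$$
\emph{(b)} Let $d=4$ and $\beta\in(0,2)$. For a sequence $T\to\infty$, let $X$ be controlled diffusions on $[0,T]$, possibly depending on $T$, with $\mathcal H_T\les T^\beta$. Then
$$\liminf\frac T{\log T}\E[\W_2^2(\mu_T,\mu)]\ge\Big(1-\frac\beta2\Big)\frac{\vol(M)}{8\pi^2}.$$
\end{proposition}

We first fix the notation for the proof. Put $D_t:=t\,\W_2(\mu_t,\mu)$, $D_0:=0$ and $\bar D:=T\sqrt{R_d(T)}$. Since $\W_1\le\W_2$,
\begin{equation}\label{lip}
\Big|\int_s^t\big(f(X_r)-\mu(f)\big)\d r\Big|\le\Lip(f)\,(D_s+D_t).
\end{equation}
Fix $B>1$ and a small $\delta>0$, set $\eta:=\delta/10$, and define
$$
\begin{array}{c|cccc}
d&T_0&\La_-&\La_+&\tau_\La\\ \hline
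2&T/B&T^\delta&T^{1-\delta}&\La\log T\rule{0pt}{14pt}\\
3&T/B&\delta T^{2/3}&T^{2/3}/\delta&T\\
4&0&T^{\beta/2+\delta}&T^{1-\delta}&T
\end{array}
$$
In (a) we may assume $c_*<\infty$, so that $\E D_t^2\les\bar D^2$ on $[T_0,T]$. In (b) we pass to a subsequence realizing the $\liminf$ and may assume $\E D_T^2\les\bar D^2$.

Let $\mathcal D$ be the set of powers of two in $[\La_-,\La_+]$ and let $h_i:=\sum_{\La\in\mathcal D}\vartheta(\la_i/\La)$. Then $0\le h_i\le1$, and $h_i=1$ if $2\La_-\le\la_i\le\La_+/2$. For large $T$,
\begin{equation}\label{room}
\sqrt\La\,\bar D\le T^{-3\eta}\tau_\La\quad(\La\in\mathcal D),\qquad\text{and}\qquad\sum_{\La\in\mathcal D}\La^{d/2}/\tau_\La\les1\quad\text{if }d\le3.
\end{equation}
For a random variable $Y$ we write $Y\prec y$ if $\|Y\|_{L^p(\P)}\le C_{p,\eps}T^\eps y$ for all $p<\infty$ and $\eps>0$.

The vector fields $e_i:=\la_i^{-1/2}\nabla\phi_i$ are orthonormal in $L^2(\mu)$. By the martingale problem,
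$$y_i(t):=\la_i^{1/2}\int_0^t\phi_i(X_s)\,\d s+\la_i^{-1/2}\phi_i(X_t)$$
satisfies
\begin{equation}\label{mode}
\d y_i=b_t\cdot e_i(X_t)\,\d t+\d N_i,\qquad\d\langle N_i,N_j\rangle=2\,e_i\cdot e_j(X_t)\,\d t,
\end{equation}
where the $N_i$ are continuous martingales.

\subsection{Estimates on the thinned noise}

For $\La\in\mathcal D$, partition $M$ into the Voronoi cells $Q$ of a maximal $\La^{-1/2}$-separated set. Partition $[T_0,T]$ into intervals $I$ of length $\asymp T^{-\eta}\tau_\La$ if $d\le3$, and use the single interval $I=[0,T]$ if $d=4$. Set $\chi_t:=1$ if, for every $\La\in\mathcal D$, the interval $I\ni t$ and the cell $Q\ni X_t$ satisfy
$$\int_{I\cap[0,t]}1_Q(X_s)\,\d s\le(\log T)^2|I|\,\mu(Q),$$
and $\chi_t:=0$ otherwise. Then $\chi$ is progressively measurable and, for all $\La$, $I$ and $Q$,
\begin{equation}\label{quota}
\int_I\chi_s1_Q(X_s)\,\d s\le(\log T)^2|I|\,\mu(Q).
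\end{equation}

\begin{lemma}\label{thin}
$\E\int_{T_0}^T(1-\chi_t)\,\d t\les T/\log T$.
\end{lemma}

\begin{proof}
Fix $\La$ and $I$. Let $U$ be the union of the cells in which the total time spent during $I$ exceeds $(\log T)^2|I|\mu(Q)$. Then $\mu(U)\le(\log T)^{-2}$, and $f:=(1-\sqrt\La\,\rho(\cdot,U))^+$ satisfies $\mu(f)\les\mu(U)$. By \eqref{lip} and \eqref{room}, the expected time spent in $U$ during $I$ is
$$\les|I|(\log T)^{-2}+\sqrt\La\,\bar D\les|I|(\log T)^{-2}.$$
Sum over $I$ and over the $O(\log T)$ values of $\La$.
\end{proof}

\begin{lemma}\label{sup}
Let $\La\in\mathcal D$. Let $k(s,\la)$ be deterministic and supported in $\La/2\le\la\le2\La$, with $|(\la\partial_\la)^nk(s,\la)|\le C_nk_I$ for $s\in I$ and all $n$. Then $F:=\sum_i\phi_i\int_{T_0}^Tk(s,\la_i)\chi_s\,\d N_i(s)$ satisfies, for every $j\geq0$,
$$\|\nabla^jF\|_\infty\prec\La^{j/2+d/4}\Big(\sum_I|I|\,k_I^2\Big)^{1/2}.$$
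\end{lemma}

\begin{proof}
Let $K_s$ be the kernel of the multiplier $\la^{-1/2}k(s,\la)$. For fixed $y$, $\nabla^jF(y)$ is the terminal value of a martingale with quadratic variation
$$2\int_{T_0}^T\chi_s|\nabla_x\nabla_y^jK_s(X_s,y)|^2\d s\les(\log T)^2\La^{j+d/2}\sum_I|I|\,k_I^2,$$
by \eqref{ker} and \eqref{quota}. The Burkholder--Davis--Gundy inequality bounds all moments of $\nabla^jF(y)$, uniformly in $y$. Now apply $\|u\|_\infty\les\|u\|_p^{1-d/p}(\|u\|_p+\|\nabla u\|_p)^{d/p}$ to $u=\nabla^jF$, with $p$ large.
\end{proof}

\begin{lemma}\label{avg}
Let $d\le3$ and $\ell:=T^{2\eta}\bar D$. Let $F_t$ be adapted random smooth functions with $\|F_t\|_\infty\prec1$ and $\|F_t-F_s\|_\infty\prec T^{-\eta/2}$, uniformly in $s,t\in[T_0,T]$ with $|t-s|\le\ell$. Then
$$\E\int_{T_0}^T\big(F_t(X_t)-\mu(F_t)\big)\d t=o(T).$$
\end{lemma}

\begin{proof}
Cut $[T_0,T]$ into intervals $J=[s,t]$ of length between $\ell/2$ and $\ell$. On each we may freeze $F$ at time $s$, at total cost $o(T)$. With $\sigma:=T^{-2\eta}$, write
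$$F_s=\hat P_\sigma F_s-\hat Lu,\qquad u:=\int_0^\sigma\hat P_rF_s\,\d r.$$
By \eqref{heat}, $\Lip(\hat P_\sigma F_s)\prec\sigma^{-1/2}$, $\|u\|_\infty\prec\sigma$ and $\|\nabla u\|_\infty\prec\sigma^{1/2}$. Apply \eqref{lip} to the first term, and the martingale problem to the $\F_s$-measurable function $u$. The contribution of $J$ is at most
$$C_\eps T^\eps\Big(\sigma^{-1/2}\bar D+\sigma+\Big(\sigma\ell\,\E\int_J|b_r|^2\d r\Big)^{1/2}\Big)$$
in absolute value. Since $\mathcal H_T\les T$, the sum over $J$ is $\les T^{1-\eta+\eps}$.
\end{proof}

\subsection{Estimate of the transport cost}

Fix $\alpha>0$. For $d\le3$, let $a(t,\la)$ solve on $[T_0,T]$ the Riccati equation
\begin{equation}\label{ric}
\partial_t(wa)=w\,(a^2-q\la^{-2}),\qquad a(T,\la)=0,
\end{equation}
with the following weights $w(t)$ and $q(t)$.

If $d=2$, take $w=1$ and $q=(\alpha/\log T)^2$. Then $a=\gamma\tanh(\gamma(T-t))$, where $\gamma=\alpha/(\la\log T)$.

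If $d=3$, take $w=T/t$ and $q=\frac49\alpha^2t^{-2/3}$. Direct differentiation shows that
\begin{equation}\label{astar}
a_*(t,\la):=\frac{2m^2}{3t\,\la(\la+m)},\qquad m=\alpha t^{2/3},
\end{equation}
solves the differential equation in \eqref{ric}. By comparison, $a$ exists and $0\le a\le a_*$. Hence $w(a_*-a)$ is nondecreasing in $t$, which gives
\begin{equation}\label{comp}
w(t)a(t,\la)\ge w(t)a_*(t,\la)-a_*(T,\la).
\end{equation}
Moreover $Ta$ is a fixed smooth function of $(t/T,\la/T^{2/3})$.

If $d=4$, take $a=0$.

In all cases put $\Pi(s,t,\la):=\exp(-\int_s^ta(r,\la)\d r)$. For $\La\in\mathcal D$ and $\La/2\le\la\le2\La$, the descriptions above give, for each $n$,
\begin{equation}\label{symb}
|(\la\partial_\la)^na|\les\tau_\La^{-1},\quad|(\la\partial_\la)^n\partial_ta|\les\tau_\La^{-2},\quad|(\la\partial_\la)^n\Pi|\les\e^{-c(t-s)/\tau_\La}.
\end{equation}
The test function is
$$f_t:=\sum_ih_i\la_i^{-3/2}z_i(t)\phi_i,\qquad z_i(t):=\int_{T_0}^t\Pi(s,t,\la_i)\chi_s\,\d N_i(s).$$

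\begin{lemma}\label{dual}
Uniformly in $t\in[T_0,T]$ if $d\le3$, and for $t=T$ if $d=4$,
$$\E\sum_ih_i\la_i^{-2}z_i(t)\big(2y_i(t)-z_i(t)\big)\le\E D_t^2+o(\bar D^2).$$
\end{lemma}

\begin{proof}
Since $h_i^2\le h_i$, the sum is at most $2t(\mu_t-\mu)(f_t)+2Gf_t(X_t)-\|\nabla f_t\|_2^2$. Taylor's formula along an optimal coupling gives
$$2t(\mu_t-\mu)(f_t)\le2\|\nabla f_t\|_2D_t+t^{-1}\|\nabla^2f_t\|_\infty D_t^2.$$
So the sum is at most $D_t^2+t^{-1}\|\nabla^2f_t\|_\infty D_t^2+2\|Gf_t\|_\infty$. By Lemma \ref{sup} and \eqref{symb},
$$\|\nabla^2f_t\|_\infty\prec\max_{\La\in\mathcal D}\La^{\frac d4-\frac12}\tau_\La^{\frac12}\le T^{1-\eta},\qquad\|Gf_t\|_\infty\prec\max_{\La\in\mathcal D}\La^{\frac d4-\frac52}\tau_\La^{\frac12}\le T^{-\eta}\bar D^2.$$
The event $\{\|\nabla^2f_t\|_\infty>T^{1-\eta/2}\}$ has probability smaller than any power of $T$, and $D_t\les T$. The claim follows.
\end{proof}

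\begin{proof}[Proof of Proposition \ref{low}(b)]
Let $\Theta:=\sum_ih_i\la_i^{-2}|e_i|^2$. By \eqref{mode} and It\^o's formula,
$$\E\sum_ih_i\la_i^{-2}z_i(2y_i-z_i)(T)=2\,\E\int_0^T\big(b_t\cdot\nabla Gf_t(X_t)+\chi_t\Theta(X_t)\big)\d t.$$
Lemma \ref{sup} gives $\|\nabla Gf_t\|_\infty\prec T^{1/2}/\La_-$. The term containing $b$ is therefore $O(T^{1+\eps}\mathcal H_T^{1/2}/\La_-)=o(T)$.

By \eqref{ker}, $\|\Theta\|_\infty\les\log T$ and $\Lip(\Theta)\les\sqrt{\La_+}$. Lemma \ref{thin}, \eqref{lip} and \eqref{room} give $\E\int_0^T\chi_t\Theta(X_t)\d t=T\mu(\Theta)+O(T)$. By \eqref{weyl},
$$\mu(\Theta)=\sum_ih_i\la_i^{-2}=\Big(1-\frac\beta2-2\delta+o(1)\Big)\frac{\vol(M)}{16\pi^2}\log T.$$
Apply Lemma \ref{dual} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}(a)]
Write $a_i=a(t,\la_i)$ and
$$\Psi_t:=\sum_ih_ia_iz_ie_i,\qquad\Theta_t:=\sum_ih_ia_i|e_i|^2.$$
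The process $wa_iz_i(2y_i-z_i)$ vanishes at $T_0$ and at $T$. By \eqref{mode} and \eqref{ric}, its drift is
$$w\big[-q\la_i^{-2}z_i(2y_i-z_i)+a_i^2z_i^2+2a_iz_i\,b_t\cdot e_i(X_t)+2a_i\chi_t|e_i|^2(X_t)\big].$$
Multiply by $h_i$, sum, integrate in time and take expectations. We use Lemma \ref{dual}, together with $q\bar D^2\les1$, $\sum_ih_ia_i^2z_i^2\ge\mu(|\Psi_t|^2)$ and $-2b\cdot\Psi\le|b|^2+|\Psi|^2$. This yields
\begin{multline}\label{sq}
2\,\E\int_{T_0}^Tw\chi_t\Theta_t(X_t)\,\d t\le\E\int_{T_0}^Tw\,(qD_t^2+|b_t|^2)\,\d t\\
+\E\int_{T_0}^Tw\big(|\Psi_t|^2(X_t)-\mu(|\Psi_t|^2)\big)\d t+o(T).
\end{multline}

We check that Lemma \ref{avg} applies to $w|\Psi_t|^2$ and to $w\Theta_t$. The dyadic piece of $\Psi_t$ is the gradient of the field in Lemma \ref{sup} with
$$k_t(s,\la)=\vartheta(\la/\La)\la^{-1/2}a(t,\la)\Pi(s,t,\la)1_{\{s\le t\}}.$$
Thus $\|\Psi_t\|_\infty\prec\max_\La\La^{d/4}\tau_\La^{-1/2}\les1$.

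Let $t'\le t\le t'+\ell$, and note that $\ell\le T^{-\eta}\tau_\La$ by \eqref{room}. For $s\le t'$, the multiplier $k_t-k_{t'}$ and its derivatives $(\la\partial_\la)^n$ are $\les\La^{-1/2}\ell\tau_\La^{-2}\e^{-c(t'-s)/\tau_\La}$. The interval $[t',t]$ meets $O(1)$ intervals $I$, and there they are $\les\La^{-1/2}\tau_\La^{-1}$. Hence $\|\Psi_t-\Psi_{t'}\|_\infty\prec T^{-\eta/2}$. By \eqref{ker}, \eqref{room} and \eqref{symb}, we also have $\|\Theta_t\|_\infty\les1$ and $\|\Theta_t-\Theta_{t'}\|_\infty\les T^{-\eta}$.

Lemmas \ref{thin} and \ref{avg} now turn \eqref{sq} into
\begin{equation}\label{key}
\frac2T\int_{T_0}^Tw\sum_ih_ia_i\,\d t\le\frac1T\,\E\int_{T_0}^Tw\,(qD_t^2+|b_t|^2)\,\d t+o(1).
\end{equation}

Let $d=2$. Then $\int_{T_0}^Ta\,\d t\ge\gamma(T-T_0)-\log2$, and \eqref{key} with \eqref{weyl} gives
$$2\alpha(1-2\delta)(1-B^{-1})\frac{\vol(M)}{4\pi}\le\alpha^2c_*+\kappa.$$
Let $\delta\to0$ and $B\to\infty$, and choose $\alpha=4\pi\kappa/\vol(M)$. This gives $c_*\ge\mathsf c_2(\kappa)$.

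Let $d=3$. By \eqref{weyl},
$$\lim_{t\to\infty}\sum_ia_*(t,\la_i)=\frac{2m^2}{3t}\,\frac{\vol(M)}{4\pi^2}\int_0^\infty\frac{\d\la}{\sqrt\la\,(\la+m)}=\frac{\vol(M)}{6\pi}\alpha^{3/2}.$$
For fixed $B$, inserting the factors $h_i$ changes this by an amount that vanishes with $\delta$. An integration by parts gives $\E\int_{T_0}^T|b_t|^2\,\d t/t\le(\kappa+o(1))(1+\log B)$. So \eqref{comp} and \eqref{key} imply, as $T\to\infty$ and then $\delta\to0$,
$$\frac{\vol(M)}{3\pi}\alpha^{3/2}(\log B-1)\le\frac49\alpha^2c_*\log B+\kappa(1+\log B).$$
Let $B\to\infty$ and choose $\alpha=(12\pi\kappa/\vol(M))^{2/3}$. Then $c_*\ge27\kappa/(4\alpha^2)=\mathsf c_3(\kappa)$.
\end{proof}

\section{Asymptotics for a self-repelling diffusion}\label{S3}

In this section $d\in\{2,3,4\}$. If $d\le3$, fix $\kappa>0$ and put $\mathsf c:=\mathsf c_d(\kappa)$. If $d=4$, fix $\beta\in(0,2)$ and put $\mathsf c:=(1-\beta/2)\vol(M)/(8\pi^2)$.

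\begin{proposition}\label{up}
There is a controlled diffusion with $X_0\sim\mu$ such that, as $t\to\infty$,
$$\E[\W_2^2(\mu_t,\mu)]\le(\mathsf c+o(1))R_d(t),\qquad
\E|b_t|^2\le\begin{cases}\kappa+o(1)&\text{if }d\le3,\\ Ct^{\beta-1}&\text{if }d=4.\end{cases}$$
If $d=4$ and $\beta=1$, then also $|b_t|\les(\log t)^{-1/16}$.
\end{proposition}

To construct the process, fix a large $t_*$. For $t\ge t_*$, let
$$m=m(t):=\frac{6\pi\kappa}{\vol(M)}\frac t{\log t},\qquad\Big(\frac{12\pi\kappa t}{\vol(M)}\Big)^{2/3},\qquad\frac{t^{\beta/2}}{\log t},$$
for $d=2,3,4$ respectively. The gain is now a regularization of \eqref{astar}:
$$a(t,\la):=\frac{2m^2}{3t\,(\la+\sqrt{\log t})(\la+m)(1+\la/t)^2},$$
with $a:=0$ for $t<t_*$. As before, $\Pi(s,t,\la):=\exp(-\int_s^ta(r,\la)\d r)$. Let $\ell(t):=(\log t)^{5/4}$ and $\xi(t):=(\log t)^{-1/16}$, with $t_*$ so large that $\xi(t_*)\le1/2$. Fix a probability density $\omega\in C_c^\infty(0,1)$. Starting from $X_0\sim\mu$, define
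\begin{align}
\zeta_t&:=\int_0^t\Pi(s,t,-\hat L)(\delta_{X_s}-g_s)\,\d s,\qquad\Phi_t:=a(t,-\hat L)\zeta_t,\nonumber\\
g_t&:=1-\int_{t_*}^\infty\omega\big(t-s-\ell(s)\big)1_{A_s}\Phi_s\,\d s,\qquad A_s:=\{\|\Phi_s\|_\infty\le\xi(s)\},\nonumber\\
b_t&:=\frac{\nabla g_t+\nabla G\dot g_t}{g_t}(X_t).\label{drift}
\end{align}
When $d=4$ and $\beta=1$, we add the condition $\|\nabla\Phi_s\|_\infty\le\xi(s)$ to $A_s$.

Here $\zeta_t$ approximates the accumulated error $t(\mu_t-\mu)$, and $\Phi_t$ is the repulsive potential it generates. The process aims at the density $g_t\approx1-\Phi_t$. The second term in \eqref{drift} makes it track this moving target exactly, as in the escorted dynamics of \cite{VJ}.

Because of the delay, $(g_s)_{s\le t}$ is $\F_{t-\ell(t)/2}$-measurable, and $g_t=1$ for $t\le t_*+\ell(t_*)$. Since $\int\omega(t-s-\ell(s))\,\d s\le1$, each $g_t$ is a probability density with values in $[1/2,3/2]$, and $\|g_t-1\|_\infty\les\xi(t)$.

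From the formula for $a$ we have $|(\la\partial_\la)^na|\les a$ and $|t\partial_ta|\les a$ for $t>t_*$. Consequently, for each $c>0$ and $t\geq2t_*$,
\begin{equation}\label{symb2}
|(\la\partial_\la)^n\Pi|\les\Pi^{1/2},\qquad\int_0^t\Pi(s,t,\la)^c\,\d s\les\tau(t,\la):=\min\Big\{t,\frac1{a(t,\la)}\Big\}.
\end{equation}
By \eqref{ker}, $\|\Phi_t\|_{C^3}\le t^C$ surely. The process can therefore be constructed on successive unit time intervals, by solving an SDE whose Lipschitz drift field is already known.

\subsection{Estimates on additive functionals}

For a probability density $g$ with values in $[1/2,3/2]$, set
$$|f|_g:=\sup\big\{\mu\big(gf\,(u-\mu(gu))\big):\ \mu(g|\nabla u|^2)\le1\big\}.$$
Since $H^1\subset L^4$ for $d\le4$, we have $|f|_g\les\|f\|_{4/3}$. The next lemma is a time-inhomogeneous form of the argument in \cite{Wu,GGW,TWZ}.

\begin{lemma}\label{FK}
Let $(g_t)_{t\in[s_0,s_1]}$ be a deterministic smooth path of $C^3$ probability densities with values in $[1/2,3/2]$, and let $X$ have drift \eqref{drift}. The following hold with constants independent of the path.

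\emph{(a)} For any initial law and $t\ge s_0+2$, the density of $X_t$ with respect to $g_t\mu$ is uniformly within $C\e^{-c(t-s_0)}$ of $1$.

\emph{(b)} Let $X_{s_0}\sim g_{s_0}\mu$, let $f$ be bounded, and put $S:=\int_{s_0}^{s_1}(f_t(X_t)-\mu(g_tf_t))\,\d t$. Then $\E S=0$ and $\E S^2\le2\int|f_t|_{g_t}^2\d t$. If $\sup_t\|f_t\|_2\le c$, then $\log\E\,\e^S\le2\int|f_t|_{g_t}^2\d t$.
\end{lemma}

\begin{proof}
Put $F_t:=f_t-\mu(g_tf_t)$ and $J:=\nabla G\dot g$, so that $\dv_\mu J=-\dot g$. Let $u_tg_t\mu$ be the law of $X_t$ weighted by $\exp\int_{s_0}^tF_s(X_s)\d s$. The forward equation is
$$g\,\partial_tu=\dv_\mu(g\nabla u)-J\cdot\nabla u+gFu,$$
and therefore
\begin{equation}\label{energy}
\frac12\frac{\d}{\d t}\mu(gu^2)=-\mathcal E+\mu(gFu^2),\qquad\mathcal E:=\mu(g|\nabla u|^2).
\end{equation}

For $F=0$ the evolution preserves constants, positivity and $\mu(gu)$. In particular, in (b), $X_t\sim g_t\mu$ and $\E S=0$. By \eqref{energy} and Nash's inequality, the evolution over a unit time is bounded from $L^1$ to $L^2$. The backward equation satisfies the same identity in reversed time, so by duality it is also bounded from $L^2$ to $L^\infty$. Poincar\'e's inequality gives exponential decay of $u-1$ in $L^2$. This proves (a).

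For general $F$, put $\bar u:=\mu(gu)$. By Sobolev's inequality,
$$\mu(gFu^2)=2\bar u\,\mu(gF(u-\bar u))+\mu(gF(u-\bar u)^2)\le2\bar u|f|_g\mathcal E^{1/2}+C\|f\|_2\,\mathcal E.$$
If $C\|f\|_2<1$, the right side of \eqref{energy} is thus at most $\mu(gu^2)|f|_g^2/(1-C\|f\|_2)$. As $\E\,\e^S=\mu(gu)\le\mu(gu^2)^{1/2}$ at time $s_1$,
$$\log\E\,\e^S\le\int_{s_0}^{s_1}\frac{|f_t|_{g_t}^2}{1-C\|f_t\|_2}\,\d t.$$
The variance bound follows by applying this to $\theta f$ and letting $\theta\to0$.
\end{proof}

We return to the process constructed above, for which $g$ is random.

\begin{lemma}\label{noise}
Let $(f_s)_{s\le t}$ be deterministic and bounded, and put $S:=\int_0^t(f_s(X_s)-\mu(g_sf_s))\,\d s$.

\emph{(a)} For every $\eps>0$ there are $C_\eps,t_\eps$, independent of $f$ and $t$, such that
$$\E S^2\le\int_0^t\big(2+\eps+C_\eps1_{\{s\le t_\eps\}}\big)\,\E|f_s|_{g_s}^2\,\d s.$$

\emph{(b)} If $\sup_s\|f_s\|_2\le\Sigma$ and $\int_0^t\|f_s\|_{4/3}^2\d s\le\Sigma$, then $\E S^2\les\Sigma$ and $\P(|S|>x)\les\e^{-cx^2/\Sigma}$ for $0\le x\le1$.
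\end{lemma}

\begin{proof}
Let $t_0=0$, $t_1=t_*$, $t_{k+1}=t_k+(\log t_k)^{9/8}$ and $I_k=[t_k,t_{k+1}]$. Call a union of consecutive blocks $\Gamma=I_k\cup\dots\cup I_{l}$ \emph{predictable} if $g$ on $[0,t_{l+1}]$ is $\F_{t_{k-1}}$-measurable. If $t_*$ is large, every single block with $k\ge1$ is predictable. For each $n$, so is every union of at most $n$ consecutive blocks with $k$ large enough.

Let $\Gamma$ be predictable and condition on $\F_{t_{k-1}}$. By Lemma \ref{FK}(a), the law of $X$ on $\Gamma$ has a density within
$$\eps_\Gamma=\eps_k:=C\e^{-c(\log t_k)^{9/8}}$$
of $1$ with respect to the law considered in Lemma \ref{FK}(b). Note that $\sum_k\eps_k<\infty$. On $I_0$, Lemma \ref{FK}(b) applies directly, and we set $\eps_0=0$.

Let $S_\Gamma$ be the part of $S$ coming from $\Gamma$, and let $v_\Gamma:=2\int_{\Gamma\cap[0,t]}\E|f_s|_{g_s}^2\d s$. Then
$$\E S_\Gamma^2\le(1+\eps_\Gamma)v_\Gamma,\qquad\big\|\E[S_\Gamma|\F_{t_{k-1}}]\big\|_{L^2(\P)}\le\eps_\Gamma v_\Gamma^{1/2}.$$
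For a family of such $\Gamma$, separated from each other by at least one block, the conditionally centred $S_\Gamma$ are orthogonal. Hence
\begin{equation}\label{groups}
\Big\|\sum_\Gamma S_\Gamma\Big\|_{L^2(\P)}\le\Big(1+2\sum_\Gamma\eps_\Gamma\Big)\Big(\sum_\Gamma v_\Gamma\Big)^{1/2}.
\end{equation}
Choose $n$ large, and then $k_0$ large. Among the blocks with $k\ge k_0$, remove the residue class of $k$ modulo $n$ with the smallest sum of $v_{I_k}$. Apply \eqref{groups} to the removed blocks, to the groups between them, and to the even and the odd blocks with $k<k_0$. We get
$$\|S\|_{L^2(\P)}\le C\Big(\sum_{k<k_0}v_{I_k}\Big)^{1/2}+(1+n^{-1/2})\Big(1+2\sum_{k\ge k_0}\eps_k\Big)\Big(\sum_kv_{I_k}\Big)^{1/2}.$$
This proves (a) and the variance bound in (b).

For $|\theta|\le c/\Sigma$, Lemma \ref{FK}(b) also gives
$$\E[\e^{2\theta S_{I_k}}|\F_{t_{k-1}}]\le(1+\eps_k)\exp\Big(C\theta^2\int_{I_k\cap[0,t]}\|f_s\|_{4/3}^2\d s\Big).$$
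Iterate over even and over odd $k$, and use the Cauchy--Schwarz inequality. Then $\E\,\e^{\theta S}\les\e^{C\theta^2\Sigma}$, and Chernoff's bound concludes.
\end{proof}

From now on $\sigma:=(\log t)^{3/2}/t$.

\begin{lemma}\label{flat}
For large $t$ we have $\E\|\Phi_t\|_2^2\les(\log t)^{-5/4}$ and
$$\P(A_t^{\mathsf c})+\P\big(\|\hat P_\sigma\zeta_t\|_\infty>t\,\xi(t)\big)\les\exp\big(-c(\log t)^{9/8}\big).$$
\end{lemma}

\begin{proof}
For fixed $y$, $\Phi_t(y)$ is the functional $S$ of Lemma \ref{noise}, with $f_s$ the kernel of $a(t,\la)\Pi(s,t,\la)$ at $(\cdot,y)$. Decompose dyadically and use \eqref{ker}, \eqref{symb2} and Minkowski's inequality. The hypothesis of Lemma \ref{noise}(b) holds with
$$\Sigma\les\sum_{\La\ge\la_1/2}a(t,\La)\La^{d/4}+\Big(\sum_{\La\ge\la_1/2}a(t,\La)\tau(t,\La)^{1/2}\La^{d/8}\Big)^2.$$
For $d=2$, $a(t,\La)\les(\log t)^{-1}(\La+\sqrt{\log t})^{-1}$ and $\tau\le1/a$ give $\Sigma\les(\log t)^{-5/4}$. For $d=3,4$ we get $\Sigma\les(m/t)(\log t)^2$, which is smaller.

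For a component of $\nabla\Phi_t(y)$, each summand gains a factor $\La^{1/2}$. If $d=4$ and $\beta=1$, this gives $\Sigma\les m^2/t=(\log t)^{-2}$. For $t^{-1}\hat P_\sigma\zeta_t(y)$ the multiplier is $t^{-1}\e^{-\sigma\la}\Pi$, and $\Sigma\les t^{-1}\sigma^{-d/4}\le(\log t)^{-3/2}$.

In each case a deviation of size $c\,\xi(t)$ at one point has probability $\les\exp(-c(\log t)^{9/8})$. The fields are surely $t^C$-Lipschitz, so a union bound over a net of polynomial size concludes.
\end{proof}

\subsection{Estimates of the energy and of the $H^{-1}$ norm}

Let $v(t,\la):=2\int_0^t\Pi(s,t,\la)^2\d s$. Then $v\le2t$, and $v\les\tau$ by \eqref{symb2}.

\begin{lemma}\label{var}
As $t\to\infty$, uniformly in $i$ and $\La$,
$$\la_i\,\E[\zeta_t(\phi_i)^2]\le(1+o(1))\,v(t,\la_i)+r_i(t),$$
where $r_i(t)\ge0$ and
$$\sum_{\La/2<\la_i\le\La}r_i(t)\le o(1)\,\frac{\log(2+\La)}{\log t}\,\La^{d/2}\tau(t,\La).$$
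\end{lemma}

\begin{proof}
Write $\gamma_s:=g_s-1$, $\phi_0:=1$ and $\la_0:=0$. From the definition of $|\cdot|_g$,
$$|\phi_i|_{g_s}\le(\la_i\inf g_s)^{-1/2}+CE_i(s)^{1/2},\qquad E_i(s):=\sum_{j\ge0}\frac{\mu(\gamma_s\phi_i\phi_j)^2}{1+\la_j}.$$
Use Bessel's inequality in $i$ when $\la_j\le\La$, and in $j$ when $\la_j>\La$. With \eqref{weyl}, this gives
$$\sum_{\la_i\le\La}E_i(s)\le\sum_{\la_j\le\La}\frac{\mu(\gamma_s^2\phi_j^2)}{1+\la_j}+\frac1\La\sum_{\la_i\le\La}\mu(\gamma_s^2\phi_i^2)\les\|\gamma_s\|_2^2\,\La^{\frac d2-1}\log(2+\La).$$
By Lemma \ref{flat}, $\E\|\gamma_s\|_2^2\les(\log(2+s))^{-5/4}$.

Now apply Lemma \ref{noise}(a) to $f_s=\Pi(s,t,\la_i)\phi_i$. Since $\Pi$ is nondecreasing in $s$, every nonincreasing function $p$ satisfies
$$\int_0^tp(s)\Pi^2\,\d s\le\frac1t\int_0^tp(s)\,\d s\int_0^t\Pi^2\,\d s.$$
As $\|\gamma_s\|_\infty\les\xi(s)$, the first term in the bound on $|\phi_i|_{g_s}$ contributes at most $(1+C\eps+o(1))v(t,\la_i)$. Since $\Pi$ is also nondecreasing in $\la$, the second contributes a remainder whose sum over $\La/2<\la_i\le\La$ is at most
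$$C_\eps(\log t)^{-5/4}\La^{d/2}\log(2+\La)\,\tau(t,\La).$$
Let $\eps\to0$ slowly enough with $t$.
\end{proof}

\begin{lemma}\label{sums}
Let $\sigma':=t^{-2}$ if $d\le3$, and $\sigma':=t^{-1}$ if $d=4$. Then $\E\|\nabla\Phi_t\|_2^2$ is at most $\kappa+o(1)$ if $d\le3$, and is $O(t^{\beta-1})$ if $d=4$. Moreover,
$$\E\|\hat P_\sigma\zeta_t\|_{-1}^2\le(\mathsf c+o(1))\,t^2R_d(t),\qquad\E\|(\hat P_{\sigma'}-\hat P_\sigma)\zeta_t\|_{-1}^2=o(t^2R_d(t)).$$
\end{lemma}

\begin{proof}
The three quantities are the sums of $\la_i\E[\zeta_t(\phi_i)^2]$ against the weights
$$a(t,\la)^2,\qquad\e^{-2\sigma\la}\la^{-2},\qquad(\e^{-\sigma'\la}-\e^{-\sigma\la})^2\la^{-2}.$$
Let $S_1,S_2,S_3$ be the sums of $v(t,\la_i)$ against the same weights. We use \eqref{weyl} and
\begin{equation}\label{dom}
a\les\frac mt\min\Big\{\frac1\la,\frac m{\la^2}\Big\},\qquad v\les\tau\les t\min\Big\{1,\frac{\la+\sqrt{\log t}}m\Big\},\qquad a\tau\le1.
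\end{equation}
The orders of magnitude found below also hold with $\tau$ in place of $v$, and the dyadic terms decay geometrically for $\La\ge t^2$. So the remainders $r_i$ of Lemma \ref{var} are negligible, and it suffices to bound $S_1,S_2,S_3$.

From $v\le2t$ we get $S_3\les t\sigma^{2-d/2}$ for $d\le3$, and $S_3\les t\log\log t$ for $d=4$. This is $o(t^2R_d(t))$.

\emph{Case $d=2$.} Put $\alpha_t:=2m/(3t)=4\pi\kappa/(\vol(M)\log t)$. Uniformly in $\la\le t/(\log t)^2$, we have $a=(1+o(1))\alpha_t/(\la+\sqrt{\log t})$ and $ta\to\infty$. Since $|t\partial_ta|\les a$, this gives $v=(1+o(1))/a$. By \eqref{dom}, the larger eigenvalues contribute $O(\log\log t/\log t)$ to $S_1$ and $O(\log t\log\log t)$ to $S_2$. Therefore
\begin{align*}
S_1&\le(1+o(1))\,\alpha_t\frac{\vol(M)}{4\pi}\log t=\kappa+o(1),\\
S_2&\le\frac{1+o(1)}{\alpha_t}\,\frac{\vol(M)}{4\pi}\log t=(\mathsf c+o(1))(\log t)^2.
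\end{align*}

\emph{Case $d=3$.} Put $x=m/\la$. Locally uniformly in $x\in(0,\infty)$,
$$ta\to\frac{2x^2}{3(1+x)},\qquad\frac vt\to3x^{-3/2}(1+x)^2\e^{-2x}I(x),\qquad I(x):=\int_0^x\frac{\e^{2y}\sqrt y}{(1+y)^2}\,\d y.$$
For the second limit, note that $a_*=-\partial_t\log((1+x)\e^{-x})$ and substitute $s=t(y/x)^{3/2}$. The eigenvalue counting measure, divided by $t$, converges to $\frac{3\kappa}\pi x^{-5/2}\d x$, and \eqref{dom} controls the tails. Since $\int_0^\infty y^{\pm1/2}(1+y)^{-2}\d y=\pi/2$, Fubini's theorem gives
\begin{align*}
S_1&\to\frac{4\kappa}\pi\int_0^\infty\e^{-2x}I(x)\,\d x=\frac{2\kappa}\pi\int_0^\infty\frac{\sqrt y\,\d y}{(1+y)^2}=\kappa,\\
\frac{m^2}{t^2}S_2&\to\frac{9\kappa}\pi\int_0^\infty\Big(1+\frac1x\Big)^2\e^{-2x}I(x)\,\d x
=\frac{9\kappa}\pi\int_0^\infty\Big(\frac12+\frac1y\Big)\frac{\sqrt y\,\d y}{(1+y)^2}=\frac{27\kappa}4.
\end{align*}
Finally $27\kappa/(4m^2)=\mathsf c\,t^{-4/3}$.

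\emph{Case $d=4$.} By \eqref{dom}, $S_1\les m^2/t\le t^{\beta-1}$, and the eigenvalues $\la_i\le m$ contribute $O(t)$ to $S_2$. The others contribute at most
$$2t\sum_{\la_i>m}\frac{\e^{-2\sigma\la_i}}{\la_i^2}=(1+o(1))\frac{\vol(M)}{8\pi^2}\,t\log\frac1{\sigma m}=(\mathsf c+o(1))\,t\log t.$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{up}]
Conditioning as in the proof of Lemma \ref{noise}, we have
$$\E|b_t|^2\le(1+o(1))\,\E\|\nabla g_t+\nabla G\dot g_t\|_2^2.$$
By Minkowski's inequality, with suprema over $s\in[t/2,t]$,
$$\E\|\nabla g_t\|_2^2\le\sup_s\E\|\nabla\Phi_s\|_2^2,\qquad\E\|\nabla G\dot g_t\|_2^2\les\sup_s\E\|\Phi_s\|_2^2.$$
The last quantity is $o(1)$ by Lemma \ref{flat}, and it is $\les\sup_s\E\|\nabla\Phi_s\|_2^2$ by Poincar\'e's inequality. Lemma \ref{sums} now gives the bounds on $\E|b_t|^2$. If $d=4$ and $\beta=1$, the definition of $A_s$ and \eqref{heat} give $|b_t|\les\xi(t)$.

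We turn to the cost. Since $\dot\zeta_t=\delta_{X_t}-g_t-\Phi_t$,
$$t(\mu_t-\mu)=\zeta_t+U_t,\qquad U_t:=\int_0^t(\Phi_s+g_s-1)\,\d s.$$
By the definition of $g$,
$$|U_t|\le\int_{t-\ell(t)-1}^t1_{A_s}|\Phi_s|\,\d s+\int_{t_*}^\infty1_{A_s^{\mathsf c}}\|\Phi_s\|_\infty\,\d s.$$
The first integral is at most $\ell(t)+1$. The second has finite moments of all orders, by Lemma \ref{flat}. The same lemma gives
$$\E\|U_t\|_2^2\les\ell(t)^2(\log t)^{-5/4}=(\log t)^{5/4}=o(t^2R_d(t)).$$
It also shows that, outside an event of probability $O(t^{-3})$, the density of $\hat P_\sigma\mu_t$ is within $2\xi(t)$ of $1$. There we pass from $\mu_t$ to $\mu$ through $\hat P_{\sigma'}\mu_t$ and $\hat P_\sigma\mu_t$, as in \cite{AG,TWZ}. By \eqref{heat} and \eqref{BB},
$$t\,\W_2(\mu_t,\mu)\le(1+o(1))\|\hat P_\sigma\zeta_t\|_{-1}+C\big(\|(\hat P_{\sigma'}-\hat P_\sigma)\zeta_t\|_{-1}+\|U_t\|_2+t\sqrt{\sigma'}\big).$$
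On the exceptional event we bound $\W_2$ by the diameter of $M$. Lemma \ref{sums} concludes the proof.
\end{proof}

\section{Stability of the cost in dimension five and higher}\label{S4}

Let $d\ge5$ and $r:=T^{-1/(d-2)}$. For $A>0$, let $\mathcal T_A(\nu)$ be the optimal cost of transporting $\mu$ to $\nu$ with the truncated cost $\min\{\rho^2,Ar^2\}$. Then
\begin{equation}\label{TV}
\mathcal T_A(\nu)\le\W_2^2(\nu,\mu),\qquad|\mathcal T_A(\nu)-\mathcal T_A(\nu')|\le Ar^2\|\nu-\nu'\|_{\rm TV}.
\end{equation}
We show that the drift changes $\mu_T$ little in total variation, and that little is lost in truncating the cost.

\begin{lemma}\label{couple}
Let $X$ and $X'$ be controlled diffusions. Suppose that, along a sequence $T\to\infty$, both have energy $O(T)$ and both empirical measures converge weakly to $\mu$ in probability. Then $\mu_T$ and $\mu'_T$ can be coupled so that $\E\|\mu_T-\mu_T'\|_{\rm TV}\to0$.
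\end{lemma}

\begin{proof}
Fix $\eps=1/n$ with $n$ a large integer. Partition $M$ into finitely many sets $Q_j$ with null boundaries, and pick $x_j\in Q_j$. We take the sets so small that $\|\hat P_{\eps^2}\delta_x-\hat P_{\eps^2}\delta_{x_j}\|_{\rm TV}\le\eps$ for $x\in Q_j$. Let $\mathsf Q_j$ be the law of the random measure $\int_{\eps^2}^\eps\delta_{\hat X_t}\d t$, where $\hat X$ is the $\hat L$-diffusion started at $x_j$. With independent $\Xi_{j,k}\sim\mathsf Q_j$, set
$$\nu_T:=\frac1T\sum_j\ \sum_{k\le\mu(Q_j)T/\eps}\Xi_{j,k}.$$
The law of $\nu_T$ does not depend on $X$. By gluing, it suffices to couple $\mu_T$ and $\nu_T$ so that $\limsup\E\|\mu_T-\nu_T\|_{\rm TV}\le C\sqrt\eps$.

In each unit interval $[l,l+1]\subset[0,T]$, consider the sampling times $l+u_l+k\eps$, $0\le k\le n-2$, where $u_l\in[0,\eps]$. Let $n_j$ be the number of sampling times $s$ with $X_s\in Q_j$. First take the $u_l$ uniform, independent of each other and of $X$. Given $X$, the variables $\eps\sum_{k=0}^{n-1}1_{Q_j}(X_{l+u_l+k\eps})$ are independent in $l$, are bounded by $1$, and have means $\int_l^{l+1}1_{Q_j}(X_t)\d t$. Since $\mu_T(Q_j)\to\mu(Q_j)$ in probability,
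\begin{equation}\label{count}
\sum_j\E\big|\eps n_j/T-\mu(Q_j)\big|\le\eps+o(1).
\end{equation}
For each $T$, fix deterministic values of the $u_l$ for which \eqref{count} holds.

For a sampling time $s$, let $\Xi_s:=\int_{s+\eps^2}^{s+\eps}\delta_{X_t}\d t$. By the entropy bound and Pinsker's inequality, on $\{X_s\in Q_j\}$ the conditional law of $\Xi_s$ given $\F_s$ is within $\eps+\E[\int_s^{s+\eps}|b|^2|\F_s]^{1/2}$ of $\mathsf Q_j$ in total variation. Using independent extra randomness at each step, construct $\Xi_s'$ whose conditional law given the past is exactly $\mathsf Q_j$, and such that
$$\P(\Xi_s'\ne\Xi_s)\le\eps+\Big(\E\int_s^{s+\eps}|b_t|^2\d t\Big)^{1/2}.$$
The intervals $[s,s+\eps]$ do not overlap and $\mathcal H_T\les T$. So the average of these probabilities over $s$ is $O(\sqrt\eps)$.

For each $j$, list in chronological order the $\Xi_s'$ with $X_s\in Q_j$, and continue the list with fresh samples of $\mathsf Q_j$. The index $j$ is chosen before $\Xi_s'$ is drawn. By optional skipping, the lists therefore form an independent array $(\Xi_{j,k})$ with the required laws. With this array, $\mu_T$ and $\nu_T$ differ through the unused time, the failed couplings and the miscounts \eqref{count}. Their expected total mass is $O(\sqrt\eps)+o(1)$.
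\end{proof}

\begin{lemma}\label{trunc}
For every $Z$ as in the introduction,
$$\lim_{A\to\infty}\limsup_{T\to\infty}r^{-2}\,\E\big[\W_2^2(\mu_T^Z,\mu)-\mathcal T_A(\mu_T^Z)\big]=0.$$
\end{lemma}

\begin{proof}
Let $R\ge1$ and $\sigma:=R^2r^2$. By \cite[Lemma 3.4]{WWZ}, $\E[\mu_T^Z(\phi_i)^2]\les1/(T\la_i)$. Hence
$$\E\|\hat P_\sigma\mu_T^Z-\mu\|_{-1}^2\les T^{-1}\sigma^{2-d/2}\le r^2/R.$$
By this and \eqref{rates}, the measure $\nu=\mu_T^Z$ satisfies
\begin{equation}\label{good}
\W_4(\nu,\mu)\le Br,\qquad\|\hat P_\sigma\nu-\mu\|_{-1}\le BR^{-1/2}r
\end{equation}
outside an event of probability $O(B^{-2})$. That event contributes $O(r^2/B)$ to $\E[\W_2^2(\nu,\mu)]$. It therefore suffices to show that \eqref{good} implies
\begin{equation}\label{goal}
\W_2^2(\nu,\mu)\le\mathcal T_{12R^2}(\nu)+C_BR^{-1/8}r^2.
\end{equation}
Below, constants may depend on $B$ but not on $R$.

By McCann's theorem \cite{Mc}, there are Lipschitz functions $f,g$ with $g(y)-f(x)\le\rho(x,y)^2/2$ for all $x,y$. Under the optimal plan $\pi$ from $\mu$ to $\nu$, almost surely equality holds, $y=\exp_x\nabla f(x)$ and $|\nabla f(x)|=\rho(x,y)$.

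We first remove the large scales from $f$. For a smooth vector field $Y$ with $|Y|\le1$, let $\varphi:=-G\hat P_\sigma\dv_\mu Y$. By \eqref{heat}, $\|\nabla^2\varphi\|_\infty\les\sigma^{-1/2}$. Also $(\nu-\mu)(\varphi)\le\|\hat P_\sigma\nu-\mu\|_{-1}$. Taylor's formula along $\pi$ gives
$$\mu(Y\cdot\nabla\hat P_\sigma f)=\mu(\nabla\varphi\cdot\nabla f)\le(\nu-\mu)(\varphi)+C\sigma^{-1/2}r^2\les R^{-1/2}r.$$
Thus $\|\nabla\hat P_\sigma f\|_1\les R^{-1/2}r$. The Lusin--Lipschitz approximation (see \cite{AF}) states that, for $L>0$, a smooth function $u$ agrees with an $L$-Lipschitz function outside a set of measure $C\|\nabla u\|_1/L$. So there is $\psi$ with
$$\Lip(\psi)\le R^{-1/4}r,\qquad\mu(\psi\ne\hat P_\sigma f)\les R^{-1/4}.$$
Put $\tilde f:=f-\psi$ and $\tilde g:=g-\psi$. Then
\begin{equation}\label{pot}
\tilde g(y)-\tilde f(x)\le\tfrac12\rho(x,y)^2+R^{-1/4}r\rho(x,y)\qquad\text{for all }x,y,
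\end{equation}
and $\pi$-almost surely the same bound holds for $|\tilde g(y)-\tilde f(x)|$. Since $\|f-\hat P_\sigma f\|_2\le\sqrt\sigma\|\nabla f\|_2\les Rr^2$ and $\pi(\rho>Rr)\les R^{-2}$,
\begin{equation}\label{bad}
\mu(|\tilde f|>R^2r^2)+\nu(|\tilde g|>3R^2r^2)\les R^{-1/4}.
\end{equation}

Let $H_1$ be the projection of $\mathbb R$ onto $[-3R^2r^2,3R^2r^2]$, and let $H_2(s):=s-H_1(s)$. Both maps are nondecreasing and $1$-Lipschitz. So both functions
$$F_k(x,y):=H_k(\tilde g(y))-H_k(\tilde f(x)),\qquad k=1,2,$$
are bounded above by the right side of \eqref{pot}. The integral $\int F_k$ is the same for every coupling of $\mu$ and $\nu$, and
$$\tfrac12\W_2^2(\nu,\mu)=\int F_1+\int F_2+(\nu-\mu)(\psi).$$
The last term is $O(R^{-1/4}r^2)$.

By \eqref{bad}, under any coupling $F_2$ vanishes outside a set of probability $O(R^{-1/4})$. Integrating against a $\W_4$-optimal plan and using the Cauchy--Schwarz inequality, we get $\int F_2\les R^{-1/8}r^2$. Finally, $F_1\le6R^2r^2$ and $2r\rho\le r^2+\rho^2$ give
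$$2F_1\le(1+R^{-1/4})\min\{\rho^2,12R^2r^2\}+R^{-1/4}r^2.$$
Integrating against a plan that is optimal for $\mathcal T_{12R^2}$ proves \eqref{goal}.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{S5}

Theorem \ref{T1}(i) follows from Propositions \ref{low} and \ref{up}, with $\beta=1$ when $d=4$. In that case the drift tends to zero uniformly, so the process belongs to every $\mathcal A_\kappa$. The same propositions, for general $\beta$, give the first assertion of Theorem \ref{T2}.

For Theorem \ref{T1}(ii), take a sequence realizing the $\liminf$, which we may assume finite. Along it $\mu_T\to\mu$ in probability, so Lemma \ref{couple} applies to $X$ and to the stationary diffusion generated by $\hat L+Z$. By \eqref{TV}, for every $A$,
$$\E[\W_2^2(\mu_T,\mu)]\ge\E[\mathcal T_A(\mu_T)]\ge\E[\mathcal T_A(\mu_T^Z)]-o(r^2).$$
Since $\E[\W_2^2(\mu_T^Z,\mu)]\asymp r^2$ by \eqref{rates}, Lemma \ref{trunc} gives the claim.

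It remains to prove \eqref{tail}. Let $E_T$ be the event in \eqref{tail}, viewed as a set of paths, and let $p_T$ be its probability for the stationary $\hat L$-diffusion.

Let $2(1-\theta)<\beta<2$, and let $\mathbb Q$ be the law on $[0,T]$ of the process of Proposition \ref{up}. Its relative entropy $H$ with respect to the stationary $\hat L$-diffusion is $O(T^\beta)$. As $1-\beta/2<\theta$, Markov's inequality gives $\mathbb Q(E_T)\ge c>0$ for large $T$. The entropy inequality $\mathbb Q(E_T)\log(1/p_T)\le H+\log2$ then yields $\log(1/p_T)\les T^\beta$.

Conversely, suppose that $\log(1/p_T)\le T^\beta$ along a sequence, for some $\beta\in(0,2)$. The diffusion conditioned on $E_T$ has relative entropy $\log(1/p_T)$. It is therefore a controlled diffusion with $\mathcal H_T\le4T^\beta$. Proposition \ref{low}(b) gives $\theta\ge1-\beta/2$, that is, $\beta\ge2(1-\theta)$. This proves \eqref{tail}.\qed

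\end{document}
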